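\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\gain}{\mathrm{gain}}

\title{Online $k$-means by Reclustering: The Exact Price of Following the Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online $k$-means, each point of a stream pays its squared distance to centers chosen before it arrived. Bhattacharjee, Dasgupta, Imola and Moshkovitz gave a randomized algorithm with $O(k\log^6 n)$ centers and total loss $O(\Lambda+\cL_k)$. Here $\cL_k$ is the optimal cost in hindsight and $\Lambda$ is the sum of squared distances from each point to its nearest predecessor.

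We ask how many centers are needed by a learner that simply reclusters its data after every point. With $m\ge 2k$ centers in $\R^d$, the worst-case factor multiplying $\cL_k$ in its loss is $\Theta(1+\frac km\log\min\{k,d\})$, and with $k$ centers it is $\Theta(k)$. The length of the stream plays no role. Reclustering thus attains $O(\Lambda+\cL_k)$ with $2k$ centers in fixed dimension, while in high dimension $\Theta(k\log k)$ centers are necessary and sufficient. The dimension-free upper bound also holds for a polynomial-time local search. Finally, the logarithm is specific to reclustering: the best deterministic factor is $\Theta(m/(m-k+1))$, and it can be attained while storing $O(m)$ points.
\end{abstract}

\section{Introduction}

A codebook is fitted to past data and then used on future data. The \emph{online $k$-means} problem measures the cost of doing so when nothing is assumed about the data. The learner holds a set of centers, and at each time $t$:
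\begin{itemize}
\item a point $x_t\in\R^d$ arrives;
\item if $t\ge2$, the learner pays $d(x_t,S_{t-1})^2$, the squared distance to its nearest center;
\item the learner chooses new centers $S_t$.
\end{itemize}
Write $X_n=(x_1,\dots,x_n)$, and let $\Loss_n$ be the total paid by time $n$. Bhattacharjee, Dasgupta, Imola and Moshkovitz~\cite{BDIM} compare this loss with the optimal $k$-means cost $\cL_k(X_n)$ plus
\[
\Lambda(X_n)=\sum_{t=2}^n d(x_t,X_{t-1})^2,
\]
a term that they show to be unavoidable. For a stream fixed in advance, their algorithm has loss $O(\Lambda(X_n)+\cL_k(X_n))$ and uses $O(k\log^6\frac n\delta)$ centers, with probability $1-\delta$.

They motivate its design with an example: a rule whose centers always fit the past nearly optimally can still exceed the benchmark by a factor $\Omega(k)$. That rule keeps the last $k$ points. The example leaves open what happens to the rule one would try first, which we call \emph{reclustering}:
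\begin{center}
after each point, let $S_t$ be an optimal set of $m$ centers for $X_t$.
\end{center}
In online learning this is known as following the leader. Does it have a guarantee that is independent of $n$? If so, how many centers does it need in order to compete with $k$?

We answer both questions up to constant factors. Throughout, $1\le k\le m$,
\[
j=m-k+1,
\]
and all hidden constants are absolute.

\begin{thm}[\textbf{Upper Bound}]\label{thm:upper}
For every stream in $\R^d$ and every $n$, reclustering with $m$ centers satisfies
\[
\Loss_n\le 2\Lambda(X_n)+O\Big(1+\frac kj\log\big(1+\min\{j,d\}\big)\Big)\cL_k(X_n),
\]
however ties are broken. The deterministic polynomial-time local search of Section~\ref{sec:alg} satisfies the same bound with $j$ in place of $\min\{j,d\}$.
\end{thm}

\begin{thm}[\textbf{Lower Bound}]\label{thm:lower}
There is a constant $c>0$ such that, for all $k\le m$, all $d$, every tie-breaking rule and every $\beta>0$, some finite stream in $\R^d$ makes reclustering with $m$ centers pay
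\[
\Loss_n>\beta\Lambda(X_n)+c\Big(\frac mj+\frac km\log\min\{k,d\}\Big)\cL_k(X_n).
\]
\end{thm}

Define the \emph{ratio} of an algorithm as the infimum of all $\gamma$ for which some finite $\beta$ gives $\Loss_n\le\beta\Lambda(X_n)+\gamma\cL_k(X_n)$ on every stream. The two theorems determine the ratio of reclustering in the following cases.
\begin{center}
\begin{tabular}{ll}
\hline
$m=k$ & $\Theta(k)$\\
$m\ge2k$ & $\Theta\big(1+\frac km\log\min\{k,d\}\big)$\\
$d$ bounded, any $m\ge k$ & $\Theta\big(m/(m-k+1)\big)$\\
\hline
\end{tabular}
\end{center}
(For the second row, use $j\ge m/2\ge k$ and $\frac kj\log\frac jk=O(1)$.) In particular, the factor $\Omega(k)$ in the example of~\cite{BDIM} is also the worst that can happen to exact reclustering. Doubling the number of centers lowers it to $\Theta(\log k)$ in high dimension, and a constant ratio takes $\Theta(k\log k)$ centers.

To see whether this logarithm is the fault of reclustering or of determinism, we also find the best deterministic ratio.

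\begin{thm}[\textbf{The Best Deterministic Ratio}]\label{thm:det}
For every $m$ there is a deterministic algorithm that outputs at most $m$ centers, stores $O(m)$ points and numbers, takes $d\cdot\mathrm{poly}(m)$ time per step, and satisfies
\[
\Loss_n=O\Big(\Lambda(X_n)+\frac{m}{m-k+1}\,\cL_k(X_n)\Big)
\]
for all streams, all $n$ and all $k\le m$. Every deterministic algorithm with $m$ centers has ratio $\Omega(m/(m-k+1))$, even on the line.
\end{thm}

So reclustering is optimal among deterministic algorithms, up to a constant, when $m=k$ or $d$ is bounded. At $m=2k$ it is off by a factor $\Theta(1+\log\min\{k,d\})$. All of our upper bounds hold against an adversary who watches the centers.

Three ideas lie behind Theorem~\ref{thm:upper}. First, spare centers are cheap to relocate, so the learner cannot lose much at any one place and any one distance scale. Second, if a center stays away from a place that keeps receiving points, then other points must be pulling on it, and this pull weakens with their distance. Third, among $k$ optimal centers there are only $O(k)$ essentially different combinations of a place and a scale at which another optimal center is nearby. Theorem~\ref{thm:lower} exploits the remaining slack: in high dimension, one light cloud of points can pull on all the centers in turn.

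\section{Related Work}

The protocol goes back to Dasgupta~\cite{Das}. Cohen-Addad, Guedj, Kanade and Rom~\cite{CGKR} obtained sublinear regret for bounded data with an exponential-time algorithm. Theirs is the closest earlier result on reclustering. They prove that it has linear regret for every $k\ge2$, and observe that it does well in experiments. Linear regret is compatible with a constant ratio, and we know of no earlier bound on the ratio of reclustering, for general $k$, that is independent of $n$.

Gogate, Lu, Woodruff and Zhou~\cite{GLWZ} use random projections to remove the dimension from the size of the expert class in~\cite{CGKR}, for bounded streams fixed in advance. Polynomial-time learners based on rounding fractional solutions appear in~\cite{FPS,HGKP}, with additive errors that grow with the horizon. The algorithm of~\cite{BDIM} selects centers by Meyerson's sampling rule~\cite{Mey}. Cohen, Gribelyuk, Manurangsi and Stemmer~\cite{CGMS} show that an adaptive adversary can inflate the cost of that rule by a factor that grows with the aspect ratio.

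Several of our tools have precedents. The argument that one of many spare centers is cheap to remove is standard in the analysis of local search~\cite{KPR}. Treating isolated and non-isolated groups of optimal centers separately, scale by scale, is an idea from Fotakis's analysis of online facility location~\cite{Fot}. Charging a point to a predecessor is in the spirit of~\cite{BDIM}, as is running the $k$-center algorithm of~\cite{CCFM} in the background. The ratio in Theorem~\ref{thm:det} is that of paging with a larger cache~\cite{ST}. The algorithm attaining it borrows the decrement step of Misra and Gries~\cite{MG} and Young~\cite{You}, and a greedy scan like that of Mettu and Plaxton~\cite{MP}.

\section{Preliminaries}

\paragraph{Notation} For a sequence $Y$ and centers $S$, let $\cL(Y,S)=\sum_{x\in Y}d(x,S)^2$, and let $\cL_k(Y)$ be its minimum over sets of at most $k$ centers. We regard $S_t$ as a list of $m$ points, with repetitions allowed. Assigning each data point to one nearest center partitions the data into \emph{cells}. A \emph{scale} is a number $2^i$ with $i\in\mathbb Z$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$. We write $a_+=\max\{a,0\}$. Running times count arithmetic operations on real numbers.

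\paragraph{Setting} In the upper bound proofs we fix $n$ and abbreviate $L=\cL_k(X_n)$ and $\Lambda=\Lambda(X_n)$. We also fix an optimal set $C$ of at most $k$ centers for $X_n$. Its elements are called \emph{sites}, to distinguish them from the learner's centers. Let $c_t$ be a site nearest to $x_t$, and put
\[
e_t=d(x_t,c_t),\qquad \ell_t=d(x_t,X_{t-1}),\qquad D_t=d(x_t,S_{t-1}).
\]
The squares of these quantities sum to $L$, $\Lambda$ and $\Loss_n$ respectively. For a site $p$ and a scale $r$, define
\[
\rho(p,r)=\min\{d(p,q):q\in C,\ d(p,q)>r\},
\]
with $\min\emptyset=\infty$.

\section{The Lower Bound}

The term $m/j$ in Theorem~\ref{thm:lower} applies to every deterministic learner.

\begin{prop}\label{prop:paging}
For every deterministic algorithm with at most $m$ centers and every $\beta$, some finite stream on a line has $\Loss_n>\beta\Lambda(X_n)+\frac m{16j}\cL_k(X_n)$.
\end{prop}

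\begin{proof}
The balls of radius $4^a/2$ around the points $4^a$, for $1\le a\le m+1$, are disjoint. Start with $x_1=0$, and then always present a point $4^a$ whose ball contains no center. With $H=\sum_t x_t^2$, the loss is at least $H/4$. Placing centers at $0$ and at the $k-1$ locations that contribute most to $H$ gives $\cL_k\le\frac{j+1}{m+1}H\le\frac{2j}mH$. Only first visits contribute to $\Lambda$, so $\beta\Lambda<H/8$ once the stream is long enough.
\end{proof}

\paragraph{Proof idea of Theorem~\ref{thm:lower}}
We place about $k$ locations, called \emph{pins}, in a horizontal hyperplane. The comparator puts a center on each pin, so points presented there cost it nothing. At height $r$ we add a layer of points, each equidistant from many pins, so that each pin has mass $r^{-2}$ next to it.

Lifting a center from its pin to height $r$ saves one unit of cost on the layer. This is worthwhile until the pin itself has mass about $r^{-2}$. A few lifted centers serve the whole layer. The adversary presents points at their pins, and the learner responds by lowering those centers and lifting others. The process continues until a typical pin has mass $r^{-2}$, at a loss of about $r^2$ per unit of mass, or $\Omega(k)$ in all.

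We then halve $r$ and repeat. Since each layer point is shared among many pins, $\Omega(\log k)$ layers together cost the comparator only $O(k)$. A distant set of points absorbs the learner's spare centers. Appendix~\ref{app:lower} gives the full proof.

\section{Algorithm Description}\label{sec:alg}

\subsection{Motivation: Being Nearly Optimal Is Not Enough}

Exact reclustering is NP-hard, and an arbitrary approximation algorithm cannot take its place. Let $k=m=1$, take the stream $1,0,0,\dots$, and let $S_t=\{t^{-1/2}\}$. This center costs
\[
(1-t^{-1/2})^2+\tfrac{t-1}t\le 2\cdot\tfrac{t-1}t=2\cL_1(X_t)
\]
at every time. Yet $\Loss_n=\sum_{t<n}1/t\ge\ln n$, whereas $\Lambda+\cL_1<2$. A bound independent of $n$ must therefore use more than the cost of $S_t$. We use the fact that its centers have no incentive to move.

\subsection{Reclustering by Local Search}

\begin{defn}[\textbf{Stability}]
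A list $S$ is \emph{$\eta$-stable} for $Y$ if no replacement of one center by a point of $Y$ lowers $\cL(Y,S)$ by more than $\eta$.
\end{defn}

Deterministic polynomial-time $\alpha$-approximations for $m$-means exist for an absolute constant $\alpha$~\cite{JV,KMN}. At time $t$, the local search does the following.
\begin{enumerate}
\item Compute an $\alpha$-approximate list $S$ of $m$ centers for $X_t$, and fix $\eta_t=\cL(X_t,S)/t^2$.
\item While replacing a center by a point of $X_t$ lowers the cost by more than $\eta_t$, make such a replacement.
\item Output $S_t=S$.
\end{enumerate}
There are at most $t^2$ replacements, so this takes polynomial time. Since $\cL_m(X_t)\le L$ for $t\le n$,
\begin{equation}\label{eq:assume}
S_t\text{ is $\eta_t$-stable for }X_t,\qquad \cL(X_t,S_t)\le\alpha L,\qquad \sum_{t\le n}\eta_t\le2\alpha L.
\end{equation}
Exact reclustering satisfies \eqref{eq:assume} with $\alpha=1$ and $\eta_t=0$.

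\section{Analysis of Reclustering}

We treat both algorithms together. Put
\[
F=\frac{20\alpha L}{j},\qquad
A=\begin{cases}\min\{j,2d^2\}&\text{for exact reclustering,}\\ j&\text{for local search.}\end{cases}
\]
The three ideas from the introduction become three propositions, which we prove after deducing the theorem. The first bounds the value of one more center, $\gain_t(y)=\cL(X_t,S_t)-\cL(X_t,S_t\cup\{y\})$.

\begin{prop}\label{prop:price}
For $t\le n$ and $y\in X_t$, we have $\gain_t(y)\le F+\eta_t$. For exact reclustering, $\gain_t(y)\le F$ for every $y\in\R^d$.
\end{prop}

The second bounds the pull of distant points on a center.

\begin{prop}\label{prop:pull}
Let $t\le n$, $s\in S_t$ and $\sigma>0$. Let $Y$ consist of the points of $X_t$ in the cell of $s$ that are at distance at least $\sigma$ from $s$. Then $\sum_{x\in Y}d(x,s)\le AF/\sigma$.
\end{prop}

The third concerns only the sites.

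\begin{prop}\label{prop:branch}
For each scale $r$, let $P_r\subseteq C$ be $r$-separated. For every integer $i\ge0$, at most $2(i+3)k$ pairs $(p,r)$ satisfy $p\in P_r$ and $\rho(p,r)\le2^ir$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We consider only times $t\ge2$ with $D_t>0$.

\paragraph{First points of clusters:}
Suppose that $t$ is the first time with site $c_t$. Let $y$ be a nearest predecessor of $x_t$. Then $d(y,S_{t-1})^2\le\gain_{t-1}(y)$, so Proposition~\ref{prop:price} gives $D_t^2\le2\ell_t^2+2(F+\eta_{t-1})$. These times contribute at most $2\Lambda+2kF+4\alpha L$.

\paragraph{Points far from their sites:}
For every other time $t$, let $t^-$ be the previous time with the same site. The map $t\mapsto t^-$ is injective. Let $r_t$ be the scale with
\[
8r_t\le D_t<16r_t.
\]
If $\max\{e_t,e_{t^-}\}>r_t$, then $D_t^2\le256(e_t^2+e_{t^-}^2)$. These times contribute at most $512L$. Call the remaining times \emph{ordinary}.

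\paragraph{Witnesses:}
For each scale $r$, group the ordinary times with $r_t=r$ as follows. Take the latest ungrouped time $t$ and call it a \emph{witness}. Its group consists of all ungrouped times $u$ of this scale with $d(c_u,c_t)\le r$. Repeat until all are grouped. The sites of the witnesses of scale $r$ are distinct and $r$-separated.

For a witness $t$, put
\[
B_t=\{v<t:d(x_v,c_t)\le2r_t\},\qquad W_t=16r_t^2|B_t|,\qquad \rho_t=\rho(c_t,r_t).
\]
The map $u\mapsto u^-$ sends the group of $t$ injectively into $B_t$. Hence the loss of the group is at most $256r_t^2|B_t|=16W_t$.

Let $K_t=\{v\le n:d(c_v,c_t)\le r_t<e_v\}$ if $\rho_t>128r_t$, and let $K_t=\emptyset$ otherwise. We claim that
\begin{equation}\label{eq:witness}
W_t\le\eta_{t-1}+108\,r_t\sum_{v\in K_t}e_v+F\min\Big\{1,\frac{432Ar_t}{\rho_t}\Big\}.
\end{equation}

\paragraph{Bounding one witness:}
Write $r=r_t$, $\rho=\rho_t$, $p=c_t$, $S=S_{t-1}$ and $y=x_{t^-}$. Both $x_t$ and $y$ are within $r$ of $p$. For $v\in B_t$ we therefore have $d(x_v,S)\ge8r-3r=5r$ and $d(x_v,y)\le3r$. So a center at $y$ saves at least $W_t$ on these points, and Proposition~\ref{prop:price} gives $W_t\le F+\eta_{t-1}$. This proves \eqref{eq:witness} when the minimum equals $1$. We may thus assume $\rho>432Ar>128r$.

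Let $s\in S$ be nearest to $x_t$, so that $d(s,p)<17r$ and $d(s,y)<18r$. Replace $s$ by $y$. The points indexed by $B_t$ still save at least $W_t$. The cost can rise only for points $x_v$ in the cell of $s$ with $d(x_v,p)>2r$. For such a point it rises by at most
\[
\big(d(x_v,y)^2-d(x_v,s)^2\big)_+\le2\,d(s,y)\,d(x_v,y)\le54r\,d(x_v,p).
\]
There are two kinds of such points.
\begin{itemize}
\item If $d(c_v,p)\le r$, then $e_v\ge d(x_v,p)-r>d(x_v,p)/2>r$. So $v\in K_t$, and the rise is at most $108re_v$.
\item Otherwise $\rho\le d(c_v,p)\le e_v+d(x_v,p)\le2d(x_v,p)$. Then $d(x_v,p)>64r$, so $d(x_v,s)\ge d(x_v,p)/2\ge\rho/4$. The rise is at most $108r\,d(x_v,s)$. By Proposition~\ref{prop:pull} with $\sigma=\rho/4$, these rises total at most $432AFr/\rho$. (If $\rho=\infty$, there are no such points.)
\end{itemize}
By stability, the savings exceed the rises by at most $\eta_{t-1}$. This proves \eqref{eq:witness}.

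\paragraph{Summing over witnesses:}
The first terms in \eqref{eq:witness} total at most $2\alpha L$.

Two witnesses $t,t'$ of the same scale $r$ have disjoint sets $K_t,K_{t'}$. Indeed, a common element would give $r<d(c_t,c_{t'})\le2r$, and then $K_t$ would be empty. The scales below $e_v$ sum to at most $2e_v$. So the second terms total at most $216\sum_ve_v^2=216L$.

For the third terms, let $a=\lceil\log_2(432A)\rceil$. By Proposition~\ref{prop:branch}, at most $2(a+i+3)k$ witnesses have $\rho_t\le2^{a+i}r_t$. A witness with $\rho_t>2^{a+i-1}r_t$ contributes at most $2^{1-i}F$. The third terms thus total at most
\[
2kF\Big((a+3)+\sum_{i\ge1}2^{1-i}(a+i+3)\Big)=O\big(kF\log(1+A)\big).
\]
Altogether $\Loss_n\le2\Lambda+O(\alpha L+kF\log(1+A))$. Substituting $F$ and $A$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:price}: The value of a center}

If $m=k$, then $\gain_t(y)\le\alpha L\le F$. Suppose $m>k$. For each site, mark one nearest center of $S_t$, and let $S^*$ be the marked centers. For $v\le t$,
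\[
d(x_v,S^*)\le e_v+d(c_v,S_t)\le2e_v+d(x_v,S_t).
\]
Hence $\cL(X_t,S^*)\le8L+2\alpha L\le10\alpha L$. At least $m-k\ge j/2$ centers are unmarked, so some unmarked center $s$ has a cell that $S^*$ serves at cost at most $F$. Deleting $s$ from $S_t\cup\{y\}$ then raises the cost by at most $F$. Replacing $s$ by $y$ therefore saves at least $\gain_t(y)-F$. This saving is at most $\eta_t$ when $y\in X_t$. For exact reclustering it is at most $0$ for every $y$. \qed

\subsection{Proof of Proposition~\ref{prop:pull}: The pull of distant points}

In both cases, $\sum_{x\in Y}d(x,s)\le\sigma^{-1}\sum_{x\in Y}d(x,s)^2\le\alpha L/\sigma\le jF/\sigma$.

For exact reclustering, split $Y$ into $2d$ classes according to a signed coordinate vector $u$ that maximizes $\langle x-s,u\rangle$. Put $\lambda=\sigma/\sqrt d$. In the class of $u$ we have $\langle x-s,u\rangle\ge\|x-s\|/\sqrt d\ge\lambda$. Hence $y=s+\lambda u$ satisfies
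\[
\|x-s\|^2-\|x-y\|^2=2\lambda\langle x-s,u\rangle-\lambda^2\ge\lambda\langle x-s,u\rangle\ge\frac\sigma d\|x-s\|.
\]
Since $\gain_t(y)\le F$, each class contributes at most $dF/\sigma$. The total is at most $2d^2F/\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:branch}: Counting places and scales}

Let $\nu(r)\le k$ be the largest size of an $r$-separated subset of $C$. This function is nonincreasing. Fix $r$ and put $R=2^ir$. Take a largest $4R$-separated set $N_0\subseteq C$, and extend it to a maximal $r/2$-separated set $N\subseteq C$. Every site $c$ has a point $\pi(c)\in N$ within distance $r/2$. The map $\pi$ is injective on $P_r$.

Consider the sites $p\in P_r$ with $\rho(p,r)\le R$. At most $|N\setminus N_0|$ of them have $\pi(p)\notin N_0$. For each of the others, choose a site $q_p$ with $r<d(p,q_p)\le R$. Then $\pi(q_p)\ne\pi(p)$, and these two points are within $2R$ of each other, so $\pi(q_p)\notin N_0$. The map $p\mapsto\pi(q_p)$ is injective, since a collision would put two points of $N_0$ within $4R$ of each other.

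Scale $r$ therefore contributes at most $2|N\setminus N_0|\le2\big(\nu(r/2)-\nu(2^{i+2}r)\big)$ pairs. Summed over all scales, this telescopes to at most $2(i+3)k$. \qed

\paragraph{What remains open.} For $k<m<2k$ in high dimension, Theorems~\ref{thm:upper} and~\ref{thm:lower} match when $m-k$ is bounded or is $\Omega(k)$. In between they can differ by a factor $O(\log(1+j))$, and we have not determined the ratio there.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By Proposition~\ref{prop:paging}, it suffices to obtain the term $\frac km\log\min\{k,d\}$, and we may assume that $\min\{k,d\}$ exceeds any fixed constant. Let $I\ge2$ be the largest integer with $4^{82I}<\min\{k,d\}$, and put
\[
h=4^I,\qquad V=h^{40},\qquad \kappa=\binom h2V^2.
\]
Then $\kappa<k$ and $hV+1\le d$. We make no attempt to optimize the constants.

\paragraph{The geometry.}
Index the standard basis of $\R^{hV}$ as $b_{a,v}$, where $a\in[h]$ is a \emph{block} and $v\in[V]$. A \emph{word} is a vector $w=\sum_{a=1}^hb_{a,v_a}$. A \emph{pin} is a vector $q=b_{a,v}+b_{a',v'}$ with $a<a'$. There are $\kappa$ pins, at pairwise distance at least $\sqrt2$.

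We have $\|w-q\|^2=h+2-2\langle w,q\rangle\ge h-2$. For each word and each pair of blocks, exactly one of the $V^2$ pins on that pair gives equality. For $y\in\R^{hV}$, define
\[
\phi_y(w)=h-2-\|w-y\|^2=2\langle w,y\rangle-\|y\|^2-2.
\]
The next lemma says that no location serves the words much better than a pin does.

\begin{lem}\label{lem:words}
For every $y$ and a uniformly random word $w$,
\[
V^2\Pr[\phi_y(w)>-\tfrac14]\le2\qquad\text{and}\qquad V^2\,\E[\phi_y(w)_+]\le3h^{-4}.
\]
\end{lem}

\begin{proof}
If $\|y\|>2\sqrt h$, then $\phi_y<-2$ for every word. Otherwise at most $4h^{11}$ coordinates of $y$ exceed $h^{-5}$ in absolute value. Let $y'$ and $w'$ be the restrictions of $y$ and $w$ to those coordinates. Then
\[
\phi_y(w)\le2\langle w',y'\rangle-\|y'\|^2-2+2h^{-4}=\|w'\|^2-2-\|w'-y'\|^2+2h^{-4}.
\]
The event $\|w'\|^2\ge3$ has probability at most $(4h^{11}/V)^3\le h^{-5}V^{-2}$, and $\phi_y\le h$ always holds. Outside this event, $\phi_y\le2h^{-4}$. This gives the second bound.

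Outside the same event, $\phi_y>-1/4$ forces $w'$ to be a pin with $\|w'-y'\|^2<1/2$. At most one pin is this close to $y'$, and $w'$ equals it with probability at most $V^{-2}$. This gives the first bound.
\end{proof}

A point of \emph{mass} $\mu$ will stand for $\mu T$ repetitions, where $T$ is a large integer that clears all denominators. We measure costs in units of $T$.

Add a vertical coordinate. A \emph{gadget} consists of the pins at height $0$ and of $I$ \emph{layers}. Layer $l$ has the words at height $2^{-l}$, with total mass $4^lV^2$ spread uniformly. With centers on the pins, each point of layer $l$ costs $h-2+4^{-l}\le h-1$. Since $\sum_{l\le I}4^l\le4h/3$, all the layers together cost at most $3\kappa$.

Relative to the pins, a center at $(y,z)$ saves
\begin{equation}\label{eq:save}
\big(\phi_y(w)+2\cdot2^{-l}z-z^2\big)_+
\end{equation}
per unit of mass at the point $(w,2^{-l})$.

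\begin{lem}\label{lem:extra}
The sum of \eqref{eq:save} over all layers, weighted by mass, is at most $17$. The corresponding sum of $\phi_y(w)_+$ is at most $4h^{-3}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:words}, the second sum is at most $\frac43h\cdot3h^{-4}$. Since $2\cdot2^{-l}z-z^2\le1/4$, the expression \eqref{eq:save} is at most
\[
\phi_y(w)_++\mathbf 1[\phi_y(w)>-\tfrac14]\,(2\cdot2^{-l}z-z^2)_+.
\]
With $u_l=2^lz$, the first sum is therefore at most $4h^{-3}+2\sum_l(2u_l-u_l^2)_+$. Only terms with $0<u_l<2$ are nonzero, and these $u_l$ sum to at most $4$. The total is at most $4h^{-3}+16\le17$.
\end{proof}

\paragraph{The stream.}
Take $G=\lfloor(k-1)/\kappa\rfloor$ gadgets. Then $G\kappa\ge\max\{\kappa,k-\kappa\}\ge k/2$. Also take a \emph{sink}, which consists of the points $4^a$ on a line, with masses $68\cdot16^{-a}$, for $1\le a\le2m$. One center at its origin serves the sink at cost $136m$.

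Translate the gadgets and the sink so that any two of these parts are more than $2\Delta$ apart, where
\[
\Delta=\sqrt h+1+4^{2m}\sqrt{3m}.
\]
Present the sink first. Then run phases $i=1,\dots,I$:
\begin{enumerate}
\item Present layer $i$ of every gadget.
\item While some pin is farther than $2^{-i}/16$ from all current centers, present one point at such a pin.
\end{enumerate}
Placing centers on the $G\kappa\le k-1$ pins and at the origin of the sink shows that, at all times,
\begin{equation}\label{eq:opt}
\cL(X_t,S_t)\le\cL_k(X_t)\le3k+136m\le139m.
\end{equation}
Hence a pin can be presented in phase $i$ only while its mass is at most $256\cdot4^i\cdot139m$. So every phase ends.

\begin{lem}\label{lem:phase}
At the end of phase $i$, the pins of each gadget have total mass at least $4^i\kappa/2$.
\end{lem}

\begin{proof}
Put $r=2^{-i}$, and let $S$ be the current optimal list. Every pin has a center within $r/16$, so every layer point has one within $\sqrt h+1$. By \eqref{eq:opt}, every sink point has one within $4^{2m}\sqrt{3m}$. Say that a center \emph{belongs} to a part if it is within $\Delta$ of that part. No center belongs to two parts, and each part is served only by centers that belong to it.

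Fix a gadget, and let $\mu$ be the total mass of its pins. Choose one center within $r/16$ of each pin, and call these $\kappa$ distinct centers \emph{near}. Let $E\le m$ be the number of other centers belonging to the gadget. Let $H$ be the cost of its layers $1,\dots,i$ when centers sit exactly on the pins.

We first bound the gadget's cost under $S$ from below. Near centers have height at most $r/16$. At a point of layer $l$, the largest saving \eqref{eq:save} by a near center is thus at most
\[
2^{-l}r/8+\sum_{(y,z)\text{ near}}\phi_y(w)_+.
\]
By Lemma~\ref{lem:extra}, the near centers together save at most
\[
\frac{V^2}8\sum_{l\le i}2^lr+4h^{-3}\kappa\le\frac{V^2}4+\frac{2V^2}h\le\frac{V^2}2.
\]
Each other center saves at most $17$. So the gadget costs at least $H-V^2/2-17E$.

We now build a competing list. The $2m$ balls of radius $4^a/2$ around the sink points are disjoint, so at least $m$ of them contain no center. Each of the corresponding sink points currently costs at least $17$. Move the $E$ other centers onto $E$ of these points, saving at least $17E$ in the sink.

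Next choose a pair of blocks whose $V^2$ pins have total mass at most $\mu/\binom h2$. Put the near centers of these pins at height $r$ directly above them, and put all other near centers on their pins. Compared with $H$, a point of layer $l\le i$ saves at least $2\cdot2^{-l}r-r^2\ge0$, and layer $i$ saves at least $4^iV^2r^2=V^2$ in total. The gadget now costs at most $H-V^2+r^2\mu/\binom h2$. No other gadget's cost has increased.

Since $S$ is optimal,
\[
H-\frac{V^2}2-17E\le H-V^2+\frac{r^2\mu}{\binom h2}-17E.
\]
This rearranges to $\mu\ge\kappa/(2r^2)$.
\end{proof}

\paragraph{Putting the phases together.}
Let $\mu_i$ be the total mass of all pins after phase $i$, with $\mu_0=0$. Lemma~\ref{lem:phase} gives $\mu_i\ge4^ik/4$ for $i\ge1$. Each point presented at a pin in phase $i$ pays more than $4^{-i}/256$. In units of $T$,
\[
\Loss_n\ge\frac1{256}\sum_{i=1}^I4^{-i}(\mu_i-\mu_{i-1})\ge\frac3{1024}\sum_{i=1}^I4^{-i}\mu_i\ge\frac{3kI}{4096}.
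\]
The stream lies in a finite set that does not depend on $T$, and repeated points add nothing to $\Lambda$. In units of $T$, therefore, $\Lambda\to0$ as $T\to\infty$. For large $T$ we have $\beta\Lambda<kI/4096$, and \eqref{eq:opt} gives
\[
\Loss_n>\beta\Lambda+\frac{kI}{2048\cdot139\,m}\,\cL_k.
\]
Since $I=\Theta(\log\min\{k,d\})$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:det}}

The lower bound is Proposition~\ref{prop:paging}. The algorithm has two stages. The first maintains a pool $U_t$ of $O(m)$ data points that has small online loss. The second selects at most $m$ centers from the pool. Stored points are identified by their arrival times.

\subsection{Maintaining the pool}

Let $M=32m$. We run the doubling algorithm of~\cite{CCFM} with $M$ centers. It is deterministic, stores $O(M)$ points, and maintains a set $Z_t\subseteq Z_{t-1}\cup\{x_t\}$ of at most $M$ points. The covering radius of $Z_t$ on $X_t$ is at most $8$ times the optimal $M$-center radius.

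We also keep at most $M$ \emph{tokens}. The token created at time $u$ has an \emph{anchor} $x_u$, a scale $r_u$, a \emph{credit}, and a second stored point called its \emph{visitor}. The pool $U_t$ consists of $Z_t$ and the anchors and visitors of the live tokens. Initially $U_1=\{x_1\}$. When $x_t$ arrives, put $R_t=d(x_t,U_{t-1})$, update $Z_t$, and do the following.
\begin{enumerate}
\item Make $x_t$ the visitor of every live token $u$ with $d(x_t,x_u)\le4r_u$.
\item If $R_t>0$, create token $t$ with anchor and visitor $x_t$, credit $R_t^2$, and the scale $r_t$ satisfying $8r_t\le R_t<16r_t$.
\item If there are $M+1$ tokens, subtract the smallest credit from all credits, and discard the tokens whose credit is zero.
\end{enumerate}
Thus $|U_t|\le3M$ and $U_t\subseteq U_{t-1}\cup\{x_t\}$.

\begin{lem}\label{lem:pool}
For every $k\le m$, we have $\sum_{t=2}^nR_t^2\le2\Lambda+784L$.
\end{lem}

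\begin{proof}
Call token $t$ \emph{peripheral} if $e_t>r_t$. Otherwise call it \emph{crowded} if $\rho(c_t,r_t)\le16r_t$, and \emph{isolated} if not. For an isolated token, let $\Gamma_t$ be the set of sites within $r_t$ of $c_t$.

If $\Gamma_u$ meets $\Gamma_t$ and $r_u\le r_t$, then $\Gamma_u$ lies within $3r_t$ of $c_t$, so $\Gamma_u\subseteq\Gamma_t$. These sets therefore form a laminar family, which has at most $2k$ distinct members. An isolated token $t$ is a \emph{repeat} if some isolated token $u$ with $\Gamma_u=\Gamma_t$ is live when $x_t$ arrives. Call peripheral tokens and repeats \emph{cheap}.

\emph{Cheap tokens receive at most $264L$ credit.} Peripheral tokens receive at most $256L$. For a repeat $t$, choose $u$ as in the definition, and let $x_v$ be the visitor of $u$ just before $x_t$ arrives. We charge $t$ to $v$.

We have $e_v\le d(x_v,c_u)\le5r_u$, so $d(c_v,c_u)\le10r_u$ and $c_v\in\Gamma_u=\Gamma_t$. Since $x_v\in U_{t-1}$, we also have $8r_t\le d(x_t,x_v)\le2r_t+e_v$. Hence
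\begin{equation}\label{eq:visitor}
6r_t\le e_v\le5r_u.
\end{equation}

Suppose that $t<t'$ are both charged to $v$, the latter through token $u'$. The sets $\Gamma_t$ and $\Gamma_{t'}$ share $c_v$, so they are nested. If $\Gamma_t\subseteq\Gamma_{t'}=\Gamma_{u'}$, then \eqref{eq:visitor}, applied to both repeats, gives $d(x_t,x_{u'})\le r_t+2r_{u'}\le3r_{u'}$. As $u'\le v<t<t'$, token $u'$ was live at time $t$, and $x_t$ would have displaced its visitor $x_v$. This is impossible, so $\Gamma_{t'}\subsetneq\Gamma_t$.

Isolation of $t'$ now gives $16r_{t'}<2r_t$. The scales charged to $v$ thus shrink by a factor of at least $8$ each time. Their tokens receive at most $256\cdot\frac{64}{63}\cdot\frac{e_v^2}{36}\le8e_v^2$ credit. Summing over $v$ gives $8L$.

\emph{At most $16k$ live tokens are not cheap.} The isolated ones that are not repeats have distinct sets $\Gamma_t$, so there are at most $2k$ of them. Two live crowded tokens of scale $r$ have anchors at least $8r$ apart, because the older anchor was in the pool when the newer one arrived. Their sites are then at least $6r$ apart. By Proposition~\ref{prop:branch} with $i=4$, at most $14k$ live tokens are crowded.

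Since $16k\le M/2$, at least half of each subtraction in step 3 comes from cheap tokens. The total credit subtracted is therefore at most $528L$.

\emph{The credit remaining at time $n$ is at most $2\Lambda+256L$.} The sites, together with the $M-k$ points farthest from them, cover $X_n$ with squared radius at most $L/(M-k+1)\le2L/M$. Hence each $Z_{t-1}$ covers $X_{t-1}$ with squared radius at most $128L/M$, and $R_t^2\le2\ell_t^2+256L/M$. At most $M$ tokens remain, which gives the claim.

The total credit issued is $\sum_tR_t^2$, and it equals the credit subtracted plus the credit remaining.
\end{proof}

\subsection{Selecting the centers}

Each point $z$ in the pool has an \emph{age} $a(z)\ge0$, which is $0$ when it enters. The \emph{scan} goes through the pool in order of increasing age, breaking ties by arrival time. It keeps $z$ if $d(z,z')^2>a(z)$ for every point $z'$ kept earlier. Put $S_1=\{x_1\}$. When $x_t$ arrives, do the following.
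\begin{enumerate}
\item Let $z_t\in U_{t-1}$ be nearest to $x_t$. Lower its age to $\min\{a(z_t),8R_t^2\}$, and let $\delta_t$ be the decrease.
\item Update the pool.
\item Raise all ages by the least $\theta_t\ge0$ for which the scan keeps at most $m$ points. Output these points as $S_t$.
\end{enumerate}
The outcome of the scan is a right-continuous step function of the increment, with $O(m^2)$ breakpoints, and for a large increment it keeps a single point. So $\theta_t$ exists and can be found in $d\cdot\mathrm{poly}(m)$ time within the stated memory.

To bound the increments, consider the potential
\[
\Psi=\sum_{z\text{ in the pool}}\big(4d(z,C)^2-a(z)\big)_+.
\]
The entry of $x_t$ raises $\Psi$ by at most $4e_t^2$. Step 1 raises it by at most $\big(4(e_t+R_t)^2-8R_t^2\big)_+\le8e_t^2$. Departures do not raise it.

View step 3 as raising the ages continuously. Until it stops, the scan keeps at least $m+1$ points, and any two of them satisfy $d(z,z')^2>\max\{a(z),a(z')\}$. By the triangle inequality, each site $c$ has at most one kept point $z$ with $4d(z,c)^2\le a(z)$. So at least $m+1-k=j$ terms of $\Psi$ are positive, and $\Psi$ falls at rate at least $j$. It follows that $\sum_t\theta_t\le12L/j$.

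Ages start at $0$ and stay nonnegative, so $\sum_t\delta_t\le3M\sum_t\theta_t\le36ML/j$. Just before step 1, the previous scan guarantees $d(z_t,S_{t-1})^2\le a(z_t)\le8R_t^2+\delta_t$. Hence $D_t^2\le18R_t^2+2\delta_t$. By Lemma~\ref{lem:pool},
\[
\Loss_n\le18(2\Lambda+784L)+\frac{72ML}j=O\Big(\Lambda+\frac mjL\Big).
\]
The algorithm does not depend on $k$, so this holds for all $k\le m$ at once. \qed

\end{document}
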